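# THE EFFECTIVE DIMENSION OF NONPARAMETRIC AND DISTRIBUTION-FREE THRESHOLD-CROSSING MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many observations are needed to estimate Matzkin's threshold-crossing model when the number $K$ of regressors is large. The function of the regressors is monotone and homogeneous of degree one. The distribution of the random term need be neither parametric nor smooth. The log regressors consist of a continuously distributed common scale factor, which satisfies a support condition, plus an unknown function of $m$ independent shocks. The shocks have arbitrary distributions, and each has an effect of order $m^{-1/2}$. We show that, at a fixed small accuracy, the logarithm of the minimax sample size is of order $1+K/m$, up to powers of $\log K$. For $m\ge K$ the sample size is quasi-polynomial in $K$ but not polynomial. If the distribution of the regressors is known and $m$ exceeds a power of $\log K$, the sample size falls to a power of $\log K$.

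## 1. INTRODUCTION

Economic theory seldom supplies a functional form, but it often supplies monotonicity, concavity, and homogeneity. A central question in the econometrics of discrete choice is how far these restrictions can replace parametric assumptions.

Manski (1975) and Cosslett (1983) dispensed with a parametric distribution for the random term. Matzkin (1988) dispensed with the parametric index as well. She showed that homogeneity identifies both unknown functions in the threshold-crossing model, and that adding monotonicity and concavity yields a consistent estimator.

The usual objection to this program is the curse of dimensionality. Nonparametric regression requires a sample that is exponential in the number $K$ of regressors (Stone (1982)), and homogeneity appears to remove just one dimension. Monotonicity alone leaves a requirement that is exponential in $\sqrt K$, even for independent regressors (Kunsch (2018); see also Bshouty and Tamon (1996)).

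This paper shows that the two restrictions together can do much more, and determines how much. Suppose that, apart from a common scale factor, the log regressors are generated by $m$ independent shocks, each with an effect of order $m^{-1/2}$. The shocks are unobserved. They may be discrete or infinite-dimensional, they may interact nonlinearly, and each may move every regressor. The case $m=1$ allows any bounded distribution. Lognormal regressors with bounded log variances and arbitrary correlations satisfy the condition for every $m$.

Under the assumptions of Section 3, and at a fixed small accuracy, the minimax sample size $N$ satisfies

$$c\Big(\frac Km+\log^2K\Big)\ \le\ \log N\ \le\ C\Big(\frac Km\log^4K+\log^3K\Big).$$

The effective dimension is therefore the number of regressors per independent shock. The upper bound does not use concavity. The lower bound holds even if concavity is imposed and the distribution of the random term is known.

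The answer changes greatly if the distribution of the regressors is known. Once $m$ exceeds a power of $\log K$, accuracy $\varepsilon$ requires $(\log K)^{\Theta(1/\varepsilon^2)}$ observations for large $K$, with no sparsity assumption. For $m=\sqrt K$, for example, knowledge of this distribution reduces the sample size from $\exp(K^{1/2+o(1)})$ to a power of $\log K$.

Our starting point is that a monotone homogeneous function, written in logarithms, is Lipschitz in the supremum norm (Crandall and Tartar (1980)). For independent coordinates, Austin (2016), following Friedgut (1998), proved that such Lipschitz functions nearly depend on few coordinates. Feldman and Vondrák (2016) obtained related results for valuations. Those arguments rely on independence among the regressors. Bizeul and Klartag (2025) treat Euclidean Lipschitz functions under Gaussian and certain log-concave designs, where the sample size is a power of $K$.

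Our upper bounds replace the distribution of the shocks by a product of empirical distributions. This is related to the dimension reduction of Ghazi, Kamath, and Raghavendra (2018) for Gaussian polynomials, and one step uses the soft-covering idea of Wyner (1975). For a known design we prove a Sudakov-type inequality for nonlinear functions on arbitrary product spaces (Lemma A.3). Talagrand (1992) gave an inequality of this kind for Gaussian quadratic forms. Göpfert et al. (2019) discuss other settings in which knowing the design helps.

Section 2 describes the models. Section 3 gives the assumptions and two approximation theorems, and Section 4 gives examples. Section 5 constructs the estimator. Section 6 states the sample size bounds, and Section 7 summarizes. Proofs are in the appendices.

## 2. THE MODELS

**The threshold-crossing model.** We observe $r\in R^K_{++}$ and

$$y=1[h^*(r)\ge\eta],$$

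where $h^*>0$ and $\eta$ is independent of $r$ with distribution function $F^*$. Put $x=(\log r_1,\dots,\log r_K)$, $f^*(x)=\log h^*(r)$, and $\Phi^*(t)=F^*(e^t)$. Then

$$\Pr(y=1\mid x)=\Phi^*(f^*(x)).\tag{1}$$

**The binary choice model.** Here $y=1$ when the first of two alternatives has the larger random utility. This again gives (1), with $x$ collecting the attributes of both alternatives and $f^*$ a difference of subutilities. Example 2 gives the details.

We observe $N$ independent copies of $(y,x)$. The distribution of $x$ is $G$. The function $f^*$ belongs to a known set $W$, and $\Phi^*$ belongs to the set $\Gamma$ of all nondecreasing functions from $R$ to $[0,1]$.

Let $x,x'$ be independent draws from $G$, and write $\Delta=f-f^*$. We measure the error in the index and in the choice probabilities by

$$\rho(f,f^*)=\big(E\min\{1,|\Delta(x)-\Delta(x')|^2\}\big)^{1/2},\qquad \pi(f,\Phi)=E\,|\Phi(f(x))-\Phi^*(f^*(x))|.$$

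The pseudometric $\rho$ measures proportional errors in $h^*(r)/h^*(r')$, so it does not depend on how $h^*$ is normalized.

## 3. APPROXIMATION

Fix $\sigma\ge2$ and $0<\kappa\le1/6$. From now on, $c$, $C$, and $\varepsilon_0$ denote positive constants that depend only on $\sigma$ and $\kappa$. Their values may change between occurrences. Throughout,

$$K\ge2,\qquad 0<\varepsilon\le1/2,\qquad L=\log(K/\varepsilon).$$

A function $f$ is *nonexpansive* if $|f(x)-f(x')|\le\|x-x'\|_\infty$. A random variable $Z$ is *subgaussian with parameter* $v$ if $Ee^{\lambda(Z-EZ)}\le e^{\lambda^2v/2}$ for all $\lambda$.

**Assumptions on $W$:**

**W.1.** Every $f\in W$ is nonexpansive on $R^K$.

**W.2.** There is a vector $\mathbf e$ such that $f(x+t\mathbf e)=f(x)+t$ for all $f\in W$, $x$, and $t$.

Monotonicity and homogeneity imply both assumptions. Assumption W.2 plays the role of Matzkin's requirement that the admissible functions agree along a ray.

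**Assumption on $\Phi^*$:**

**Γ.1.** For some unknown $t_0$, $\ \Phi^*(t_0+1)-\Phi^*(t_0-1)\ge\kappa$.

This only requires the choice to respond to the index somewhere. The distribution may be discrete or singular.

**Assumptions on $G$:**

**G.1.** $x=X(\omega)+s\mathbf e$, where $s$ is a scalar, $\omega=(\omega_1,\dots,\omega_m)$ has independent components on arbitrary spaces, and $\|EX\|_\infty\le K$. For every nonexpansive $f$, every $i$, and all values of the other shocks, $f(X)$ is subgaussian in $\omega_i$ with parameter $\sigma^2/m$.

**G.2.** Conditional on $\omega$, the index $f^*(x)=f^*(X(\omega))+s$ has a Lebesgue density that is at most $1/\kappa$ everywhere and at least $\kappa$ on $[t_0-2,t_0+2]$.

Assumption G.1 holds, for instance, if no single shock can change any coordinate of $X$ by more than $2\sigma/\sqrt m$. Assumption G.2 is a quantitative version of the continuous-regressor and support conditions used to identify the model. Neither $s$ nor $\omega$ is observed, and they may be dependent.

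Define

$$D=\frac{L^4}{\varepsilon^4}\,\frac Km+\frac{L^3}{\varepsilon^2}.$$

**THEOREM 1:** *Suppose that W.1 and W.2 hold. There is a finite set $\mathcal S\subset W$, not depending on $G$, with $\log|\mathcal S|\le e^{CD}$, such that*

$$\min_{f\in\mathcal S}\rho(f,f^*)\le\varepsilon$$

*for every $f^*\in W$ and every $G$ satisfying G.1.*

**THEOREM 2:** *Suppose that W.1, W.2, and G.1 hold, and that $m\ge(L/\varepsilon)^C$. Then every set $\mathcal S\subset W$ that is $\varepsilon$-separated under $\rho$ satisfies*

$$\log|\mathcal S|\le(L/\varepsilon)^{C/\varepsilon^2}.$$

Both theorems are proved in Appendix A.

## 4. EXAMPLES

**EXAMPLE 1** (*homogeneous functions*). Let $h>0$ be nondecreasing and homogeneous of degree one. If $\|x-x'\|_\infty=t$, then $e^{-t}r\le r'\le e^tr$, and hence $e^{-t}h(r)\le h(r')\le e^th(r)$. The corresponding set $W_h$ of log indices therefore satisfies W.1 and W.2, with $\mathbf e=(1,\dots,1)$. We write $W_c$ for the subset in which $h$ is also concave. Up to normalization, $W_c$ is the set in Matzkin's leading example.

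**EXAMPLE 2** (*binary choice*). Let alternative $j$ have utility $V(r^j)\eta_j$, with $V$ as in Example 1 and with $\eta_1,\eta_2>0$ independent of the attributes. Then $f=\frac12[\log V(r^1)-\log V(r^2)]$ satisfies W.1 and W.2, with $\mathbf e=(2,\dots,2,0,\dots,0)$.

Additive utility is also covered. Suppose that $y=1[q+V(r^1)-V(r^2)\ge\eta]$, where $q$ is a scalar regressor and $V\le b$ on the support of the attributes. Replace $V$ by $\min\{V,b\}$ and divide the index by $1+2b$. The result satisfies W.1 and W.2 in $x=(q,\log r^1,\log r^2)$.

**EXAMPLE 3** (*bounded shocks*). If changing one shock changes each $X_k$ by at most $2\sigma/\sqrt m$, the subgaussian condition in G.1 follows from Hoeffding's lemma. Thus $X$ may be the sum of $m$ independent, suitably bounded vectors of growth rates, with unrestricted dependence within each period. The condition is preserved when the regressors are replaced by any collection of monotone, constant-returns aggregates of themselves.

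**EXAMPLE 4** (*Gaussian shocks*). Let each $X_k$ be a $\sigma$-Lipschitz function of a standard Gaussian vector $z$ of any dimension. Write $z=m^{-1/2}\sum_i\omega_i$, with independent standard Gaussian $\omega_i$. Gaussian concentration gives the subgaussian condition for every $m$. This covers lognormal regressors and Lipschitz factor models with any number of factors.

## 5. ESTIMATION

Let $\mathcal S\subset W$ be finite, and put $n=\lfloor N/3\rfloor$. The first step chooses

$$\hat f\in\arg\max_{f\in\mathcal S}\ \sum_{i=1}^n(y^i-y^{n+i})\,1[f(x^i)>f(x^{n+i})].$$

This is a version of the rank criterion of Han (1987) and Matzkin (1991). The second step chooses

$$\hat\Phi\in\arg\min_{\Phi\in\Gamma}\ \sum_{i=2n+1}^{3n}\big(y^i-\Phi(\hat f(x^i))\big)^2.$$

This is the isotonic step used by Cosslett (1983) and Matzkin (1988).

**THEOREM 3:** *Suppose that W.1, W.2, Γ.1, G.1, and G.2 hold. If $\min_{f\in\mathcal S}\rho(f,f^*)\le\varepsilon$ and $n\ge\varepsilon^{-4}\log(3|\mathcal S|)$, then*

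$$E\big[\rho(\hat f,f^*)+\pi(\hat f,\hat\Phi)\big]\le C\varepsilon.$$

*Moreover, for a location constant $b$ determined by $\hat f-f^*$ and $G$,*

$$E\int_{t_0-2}^{t_0+2}|\hat\Phi(t+b)-\Phi^*(t)|\,dt\le C\varepsilon.$$

The proof is in Appendix B.

## 6. SAMPLE SIZES

Let $N_U$ be the smallest $N$ for which some estimator has $E[\rho+\pi]\le\varepsilon$ for all $(f^*,\Phi^*,G)$ satisfying the assumptions of Section 3. Define $N_G$ in the same way, but allow the estimator to depend on $G$.

**THEOREM 4** (*unknown distribution of the regressors*):

*(i) For every $W$ satisfying W.1 and W.2,*

$$\log N_U\le C\Big(\frac{L^4}{\varepsilon^4}\,\frac Km+\frac{L^3}{\varepsilon^2}\Big).$$

*(ii) If $W$ is $W_h$ or $W_c$, $\varepsilon\le\varepsilon_0$, and $K\ge\varepsilon^{-6}$, then for every $m$,*

$$\log N_U\ge c\Big(\frac Km+\frac{\log^2K}{\varepsilon^2}\Big).$$

In particular, for these two sets and fixed $\varepsilon\le\varepsilon_0$, taking $m=\lceil K^\alpha\rceil$ with $\alpha\ge0$ gives

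$$\frac{\log\log N_U}{\log K}\to\max\{1-\alpha,0\}\qquad\text{as }K\to\infty.$$

**THEOREM 5** (*known distribution of the regressors*):

*(i) If $W$ satisfies W.1 and W.2 and $m\ge(L/\varepsilon)^C$, then*

$$N_G\le(L/\varepsilon)^{C/\varepsilon^2}.$$

*The same number of observed choices suffices for unknown $G$ if $e^{CD}$ additional independent draws of $x$ are available.*

*(ii) If $W$ is $W_h$ or $W_c$, $\varepsilon\le\varepsilon_0$, and $\log K\ge\varepsilon^{-4}$, then for every $m$,*

$$N_G\ge(\log K)^{c/\varepsilon^2}.$$

*(iii) Under the conditions of (ii), if $m\le\frac14\log K$, then $N_G\ge e^{\sqrt K}$.*

For known $G$, the curse of dimensionality thus disappears between $m=\frac14\log K$ and a power of $\log K$. The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

## 7. SUMMARY

Under our assumptions on the regressors, monotonicity and homogeneity give the threshold-crossing model an effective dimension of $1+K/m$, up to logarithmic factors. Concavity does not reduce it further. Knowledge of the distribution of the regressors does, and makes a polylogarithmic sample sufficient once $m$ exceeds a power of $\log K$.

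Three limitations remain. The powers of $\log K$ and $1/\varepsilon$ in Theorem 4 do not all match. For very large $m$, the gap is between $\varepsilon^{-2}\log^2K$ and $\varepsilon^{-2}\log^3K$. The sets $\mathcal S$ come from covering arguments, and we claim no efficient algorithm. Finally, the lower bounds show that high accuracy remains exponentially expensive.

## APPENDIX A

This appendix proves Theorems 1 and 2. Auxiliary symbols are local to each proof. The standard concentration and maximal inequalities used below can be found in Boucheron, Lugosi, and Massart (2013).

We write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|$ for the Euclidean norm, and $E_A$ for integration over the shocks in $A$. A square-integrable function of independent variables has an orthogonal Hoeffding decomposition $\varphi=\sum_A\varphi_A$. The component $\varphi_A$ depends only on the variables in $A$, and its *degree* is $|A|$. We use four standard facts.

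(a) $\sum_A|A|\,\|\varphi_A\|^2=\sum_i\|\varphi-E_i\varphi\|^2$.

(b) Let $T_t$ be the average of $E_A$ over random sets $A$ that contain each index independently with probability $t$. Then $T_t$ multiplies components of degree $k$ by $(1-t)^k$.

(c) On the uniform grid $\{1,\dots,n\}^B$, the functions of degree at most $d$ form a space of dimension at most $(Bn)^d$.

(d) An $\varepsilon$-separated subset of a $q$-dimensional Euclidean ball of radius $R$ has at most $(1+2R/\varepsilon)^q$ points.

**LEMMA A.1:** *Assume G.1, and fix the shocks outside $A$. For nonexpansive $f$, the variable $f(X)$ is subgaussian with parameter $\sigma^2|A|/m$. All the variables $|f(X)-E_Af(X)|$ are bounded by a single variable with $L^4$ norm at most $C(|A|\log K/m)^{1/2}$.*

PROOF: Reveal the shocks in $A$ one at a time. The martingale increment at $i$ is an average of $f(X)-E_if(X)$ over the unrevealed shocks. By Jensen's inequality it is conditionally subgaussian with parameter $\sigma^2/m$. These parameters add. For the second claim,

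$$|f(X)-E_Af(X)|\le\|X-E_AX\|_\infty+E_A\|X-E_AX\|_\infty.$$

Apply the first claim to the $K$ coordinate functions and use the subgaussian maximal inequality. Q.E.D.

**PROOF OF THEOREM 1:** Let $m_1=\lceil KL/\varepsilon^2\rceil$. If $m>m_1$, merge the shocks into $m_1$ groups of size at most $2m/m_1$. By Lemma A.1 this at most doubles $\sigma^2$, and it at most doubles $D$. We may therefore assume that $\log m\le CL$.

Given $f\in W$ and $X$, put

$$Y=\big(X-EX,\ f(X)-Ef(X)\big)\in R^{K+1}.$$

For laws on $R^{K+1}$, use the transport metric

$$\mathcal T(\mu,\mu')=\inf\big(E\min\{1,\|Y-Y'\|_\infty^2\}\big)^{1/2},$$

where the infimum is over couplings. We first show that the law $\mu$ of $Y$ is within $C\varepsilon$ of a member of a fixed list of at most $\exp(e^{CD})$ laws.

*Step 1: Reducing the degree.* Take $t=\varepsilon^2/L$ and $d=\lceil2L/t\rceil$. Lemma A.1 gives $E\|Y-T_tY\|_\infty^2\le C\varepsilon^2$. Let $Y^\circ$ be the part of $T_tY$ of degree at most $d$. By (b), $E|T_tY-Y^\circ|^2\le CKe^{-2td}\le C\varepsilon^2$. Hence

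$$E\|Y-Y^\circ\|_\infty^2\le C\varepsilon^2,\qquad E|Y^\circ|^2\le CK.\tag{A.1}$$

*Step 2: Making the shocks finite.* Draw $n$ independent values of each shock, and replace the law of that shock by the empirical law of these values. Let $\hat\mu$ be the resulting law of $Y$.

Add to $Y$ an independent vector $\tau\zeta$, where $\zeta$ is standard Gaussian and $\tau^2=\varepsilon^2/L$. This moves each of $\mu$ and $\hat\mu$ by at most $C\varepsilon$ in $\mathcal T$. We compare the two smoothed laws by replacing one shock at a time.

Fix all shocks except the $i$th, and put $v(\omega_i)=(Y-E_iY)/\tau$. Let $R=C_1KL^2/(m\varepsilon^2)$. For large $C_1$, G.1 gives

$$\Pr(|v|^2>R)\le2(K+1)\exp(-cm\tau^2R/K)\le\varepsilon^2/m.$$

The density of $N(v,I)$ relative to $N(0,I)$ has second moment $e^{|v|^2}$. Use the variance of a sample mean on $\{|v|^2\le R\}$ and the triangle inequality on its complement. The expected $L^1$ distance between the population mixture and the empirical mixture of these densities is then at most

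$$(e^R/n)^{1/2}+2\varepsilon^2/m.$$

Take $n=\lceil m^2e^R\varepsilon^{-4}\rceil$. By convexity, the bound survives averaging over the other shocks, whose sampled values are independent of those of shock $i$. Summing over $i$ bounds the expected total variation distance between the smoothed laws by $3\varepsilon^2$. Since $\mathcal T^2$ is at most total variation,

$$E\,\mathcal T(\mu,\hat\mu)^2\le C\varepsilon^2.\tag{A.2}$$

*Step 3: Counting.* The sampled values identify the shocks with points of the grid $\{1,\dots,n\}^m$. The expected grid average of any fixed function is its population mean. By Markov's inequality, some realization satisfies $\mathcal T(\mu,\hat\mu)\le C\varepsilon$ together with both bounds in (A.1) for grid averages, with larger constants.

For this realization, $Y^\circ$ is a vector of grid functions of degree at most $d$. It lies in a ball of radius $C\sqrt K$ in a space of dimension at most $(K+1)(mn)^d$. This ball does not depend on $(f,X)$. Take an $\varepsilon$-net of it. Each point of the net defines a law on $R^{K+1}$, and one of these laws is within $C\varepsilon$ of $\mu$. Since

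$$d\log(mn)\le C\varepsilon^{-2}L^2(L+R)\le CD,$$

fact (d) gives the required size of the list.

*Step 4: Choosing $\mathcal S$.* Label each pair $(f,X)$ by its approximating law and by $EX$ rounded to multiples of $\varepsilon$. There are at most $\exp(e^{CD})$ labels. Select one pair for each label that occurs, and let $\mathcal S$ consist of the selected functions.

Suppose that $(f^*,X)$ has the same label as the selected pair $(f,X')$. Put $b^*=Ef^*(X)$ and $b=Ef(X')$. We can couple $(X,f^*(X)-b^*)$ and $(X',f(X')-b)$ so that their supremum distance $Z$ satisfies $\|\min\{1,Z\}\|\le C\varepsilon$. By W.1,

$$|f^*(X)-b^*-f(X)+b|\le Z+|f(X')-f(X)|\le2Z.$$

By W.2, $(f-f^*)(x)=(f-f^*)(X)$. Therefore $\rho(f,f^*)\le C\varepsilon$. Rescaling $\varepsilon$ completes the proof. Q.E.D.

The next lemma controls components of degree one. Its entropy-penalized choice of weights is related to the measure decompositions of Eldan (2020).

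**LEMMA A.2:** *Let $\mathcal F$ be a finite set of mean-zero functions of $q$ independent shocks such that, for every $A$,*

$$\big\|\max_{\varphi\in\mathcal F}|\varphi-E_A\varphi|\big\|_4\le(|A|/q)^{1/2}.$$

*Let $\ell_\varphi=\sum_i\varphi_{\{i\}}$. If $0<\alpha\le1$ and $q\ge C\alpha^{-16}$, then every $\alpha$-separated subset of $\{\ell_\varphi\}$ has log cardinality at most $C\alpha^{-8}$.*

PROOF: Pass to a subfamily whose linear parts are $\alpha$-separated. Put $t=\alpha^2/200$ and $\lambda=t^{-4}$. Suppose, for a contradiction, that $\log|\mathcal F|>2\lambda+2\log2$.

The hypothesis gives $\|\varphi\|\le1$ and $\|\varphi_{\{i\}}\|_4\le q^{-1/2}$. Set each $\varphi_{\{i\}}$ to zero where its absolute value exceeds $b=64\alpha^{-2}q^{-1/2}$, and subtract the resulting mean. Let $g_\varphi$ be the sum of these modified components. Then $\|g_\varphi\|\le1$, and the fourth-moment bound gives $\|g_\varphi-\ell_\varphi\|\le\alpha^2/64$. In particular, the $g_\varphi$ are $\alpha/2$-separated.

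For a probability vector $\nu$ on $\mathcal F$, let $H(\nu)$ be its entropy and $\bar g_\nu=E_\nu g_\varphi$. Choose $\nu$ to maximize $H(\nu)+\lambda\|\bar g_\nu\|^2$. The maximizer is interior, so $\nu(\varphi)\propto\exp(2\lambda\langle\bar g_\nu,g_\varphi\rangle)$. For any $\nu'$, this formula and maximality give

$$\mathrm{KL}(\nu'\|\nu)=H(\nu)-H(\nu')+2\lambda\langle\bar g_\nu,\bar g_\nu-\bar g_{\nu'}\rangle\ge\lambda\|\bar g_{\nu'}-\bar g_\nu\|^2.$$

Draw $\varphi$ from $\nu$ and write $\theta=g_\varphi-\bar g_\nu=\sum_i\theta_i(\omega_i)$. The variational formula for relative entropy yields

$$E_\nu e^{\langle v,\theta\rangle}\le e^{\|v\|^2/(4\lambda)}\quad\text{for all }v\in L^2.\tag{A.3}$$

Also $H(\nu)\ge\log|\mathcal F|-\lambda$. No atom of $\nu$ has mass $1/2$ or more, since that would force $H(\nu)\le\log2+\frac12\log|\mathcal F|$. Separation therefore gives $E_\nu\|\theta\|^2\ge\alpha^2/16$. As $\|\theta\|\le2$,

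$$E_\nu\langle\theta,\varphi\rangle=E_\nu\langle\theta,\ell_\varphi\rangle\ge\alpha^2/32.$$

Independently, let $A$ contain each index with probability $t^4$, and define

$$Z_{\varphi,A}=\prod_{i\in A}(1+t^{-3}\theta_i).$$

Since $|\theta_i|\le4b$, every factor is nonnegative when $q\ge C\alpha^{-16}$. Let $J$ be the expectation of $Z_{\varphi,A}(\varphi-E_A\varphi)$ over $\varphi$, $A$, and the shocks. We bound $J$ in two ways.

First, $Z_{\varphi,A}$ depends only on the shocks in $A$, so the term $E_A\varphi$ contributes zero. The average of $Z_{\varphi,A}$ over $A$ is $\prod_i(1+t\theta_i)$. Its squared distance from $1+t\theta$ is at most $e^{4t^2}-1-4t^2\le16t^4$. Hence

$$J\ge t\alpha^2/32-4t^2.$$

Second, let $\bar Z_A=E_\nu Z_{\varphi,A}$, and let $\theta'$ be an independent copy of $\theta$. By (A.3),

$$E\bar Z_A^2=E\prod_i\big(1+t^{-2}\langle\theta_i,\theta_i'\rangle\big)\le Ee^{t^{-2}\langle\theta,\theta'\rangle}\le e.$$

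Nonnegativity and the Cauchy–Schwarz inequality now give

$$J\le E\big[\bar Z_A\max_\varphi|\varphi-E_A\varphi|\big]\le\sqrt e\,(E|A|/q)^{1/2}\le2t^2.$$

The two bounds imply $\alpha^2\le192t$, which is false. Q.E.D.

**LEMMA A.3:** *Let $\mathcal F$ be a finite set of mean-zero functions of $m$ independent shocks, and let $S\ge1$. Suppose that, for every $A$ and all values of the shocks outside $A$,*

$$\max_\varphi\|\varphi-E_A\varphi\|\le(|A|/m)^{1/2},\qquad\big\|\max_\varphi|\varphi-E_A\varphi|\big\|_4\le S(|A|/m)^{1/2},$$

*where the norms are over the shocks in $A$. If $\mathcal F$ is $\varepsilon$-separated in $L^2$ and $m\ge(S/\varepsilon)^C$, then $\log|\mathcal F|\le(S/\varepsilon)^{C/\varepsilon^2}$.*

PROOF: Put $t=c_0\varepsilon^2$, with $c_0$ a small absolute constant, and replace each $\varphi$ by $T_t\varphi$. This moves it by at most $\sqrt t$, so the family stays $\varepsilon/2$-separated. Jensen's inequality preserves both hypotheses. By (a) and (b), the new functions satisfy

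$$\sum_A|A|^2\|\varphi_A\|^2\le1/t.$$

*Step 1: Approximation within a block.* Assign the shocks independently and uniformly to $B=\lceil t^{-3}\rceil$ blocks. Let $\delta_j$ be the fraction assigned to block $j$. Fix the shocks outside this block, and write $P$ for integration over the block.

Apply Lemma A.2 to the functions $(\varphi-P\varphi)/(S\sqrt{\delta_j})$, with $\alpha=t/S$. If the block has at least $m_0=C\alpha^{-16}$ shocks, the linear parts of the functions $\varphi$ within the block have a $t\sqrt{\delta_j}$-net $\mathcal N$. We choose it from among those linear parts, with $\log|\mathcal N|\le C\alpha^{-8}$. For a smaller block, take $\mathcal N=\{0\}$. Write

$$\varphi=a_\varphi+u_\varphi+R_\varphi,$$

where $a_\varphi=P\varphi$ and $u_\varphi\in\mathcal N$ is nearest to the linear part. Both $u_\varphi$ and $R_\varphi$ have mean zero. We have $Pu_\varphi^2\le\delta_j$, and independence of the summands of $u_\varphi$ gives $Pu_\varphi^4\le3S^4\delta_j^2$.

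For a fixed set $A$, the expected number of blocks containing at least two of its elements is at most $|A|^2/B$. Adding the nonlinear parts, the net errors, and the small blocks gives, for each $\varphi$,

$$E\sum_jPR_\varphi^2\le\frac1{tB}+t^2+\frac{Bm_0}m\le3t^2.\tag{A.4}$$

The last inequality uses the assumption on $m$.

*Step 2: Replacing the blocks.* Draw $n$ independent values of each block. Replace the block laws by their empirical laws, one at a time. Write $P_n$ for the empirical average in block $j$, with the other blocks fixed.

For two functions, write $\varphi-\varphi'=a+u+R$, taking differences term by term. Expanding squares and using $2|vw|\le\beta v^2+w^2/\beta$ gives

$$(P-P_n)(\varphi-\varphi')^2\le(P-P_n)u^2+Q(a,u,R),$$

where

$$Q(a,u,R)=t(P+P_n)u^2+\frac2t(P+P_n)R^2+\frac tBa^2+\frac Bt\big(P_n(u+R)\big)^2.$$

Since $Q$ is a nonnegative quadratic form, $Q(a,u,R)\le2Q_\varphi+2Q_{\varphi'}$, with $Q_\varphi=Q(a_\varphi,u_\varphi,R_\varphi)$.

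Given the partition, the values of the other blocks have their original law once we average over the samples. They are also independent of the sample for block $j$. Using (A.4), $Ea_\varphi^2\le1$, and $P(u_\varphi+R_\varphi)^2\le\delta_j$, we obtain

$$E\sum_jQ_\varphi\le2t+12t+t+\frac B{tn}.$$

Let $M_j\ge0$ be the maximum of $(P-P_n)u^2$ over differences $u$ of elements of $\mathcal N$. Any $Z\ge0$ satisfies $Ee^{\beta(EZ-Z)}\le e^{\beta^2EZ^2/2}$ for $\beta\ge0$. The maximal inequality therefore gives

$$E\sum_jM_j\le CS^2(\alpha^{-8}/n)^{1/2}.$$

We can choose $n\le(S/\varepsilon)^C$ so that both expectations are at most $Ct$.

Average over the other blocks and sum over the $B$ replacements. For all pairs simultaneously,

$$\|\varphi-\varphi'\|^2\le\|\varphi-\varphi'\|_{\rm grid}^2+\mathcal E(\varphi)+\mathcal E(\varphi').\tag{A.5}$$

Here $\mathcal E(\varphi)\ge0$ is the sum over $j$ of the averages of $2Q_\varphi+M_j$, so $E\mathcal E(\varphi)\le Ct$.

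*Step 3: Counting.* Let $\Pi$ project grid functions onto those of degree at most $d=\lceil1/t\rceil$. Given the partition, the expected variance of $\varphi$ in grid coordinate $j$ is at most $\delta_j$. By (a), $E\|\varphi-\Pi\varphi\|_{\rm grid}^2\le t$. Also $E\|\varphi\|_{\rm grid}^2\le1$.

By Markov's inequality, there is a realization of the partition and samples for which at least half of $\mathcal F$ satisfies

$$\mathcal E(\varphi)+\|\varphi-\Pi\varphi\|_{\rm grid}^2+t\|\varphi\|_{\rm grid}^2\le Ct.$$

This constant $C$ does not depend on $c_0$. For small $c_0$, (A.5) shows that the projections of these functions are $\varepsilon/4$-separated. They lie in a ball of radius $C$ and dimension at most $(Bn)^d$. Fact (d) completes the proof. Q.E.D.

**PROOF OF THEOREM 2:** For any finite subset of $\mathcal S$, Lemma A.1 shows that the functions $(f(X)-Ef(X))/\sigma$ satisfy the two bounds in Lemma A.3, with $S=C\sqrt L$. By W.2, $\rho(f,f')^2\le2\,\mathrm{Var}(f(X)-f'(X))$. These functions are therefore $\varepsilon/(\sqrt2\sigma)$-separated, and Lemma A.3 applies. Q.E.D.

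## APPENDIX B

This appendix proves Theorem 3 and the upper bounds of Section 6.

**PROOF OF THEOREM 3:** Every $\Phi\in\Gamma$ satisfies

$$\int|\Phi(u+v)-\Phi(u)|\,du\le|v|.\tag{B.1}$$

For $0\le v\le1$, Γ.1 also gives

$$\int_{t_0-2}^{t_0+1}[\Phi^*(u+v)-\Phi^*(u)]\,du\ge\kappa v.\tag{B.2}$$

*The first step.* Let $Q(f)=E\{(y-y')1[f(x)>f(x')]\}$ for two independent observations. Condition on their shocks. By W.2, $\delta=(f-f^*)(x)-(f-f^*)(x')$ is then constant.

The functions $f$ and $f^*$ rank the observations differently when $f^*(x)-f^*(x')$ lies between $0$ and $-\delta$. The conditional contribution to $Q(f^*)-Q(f)$ is therefore

$$\int_0^{|\delta|}\!\!\int[\Phi^*(u+v)-\Phi^*(u)]\,g_1(u+v)\,g_2(u)\,du\,dv,$$

where $g_1,g_2$ are the two conditional densities in G.2, in the appropriate order. This contribution is at most one. By (B.1), (B.2), and G.2,

$$\tfrac12\kappa^3\rho(f,f^*)^2\le Q(f^*)-Q(f)\le\kappa^{-2}\rho(f,f^*)^2.$$

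By Hoeffding's inequality, the expected maximal deviation of the sample average from $Q$ over $\mathcal S$ is at most $C(\log(3|\mathcal S|)/n)^{1/2}\le C\varepsilon^2$. Writing $\hat\rho=\rho(\hat f,f^*)$, we conclude that $E\hat\rho^2\le C\varepsilon^2$.

*The second step.* Condition on $\hat f$. By Fubini's theorem, some constant $b$ satisfies $E\min\{1,|\hat f(x)-f^*(x)-b|\}\le\hat\rho$. Conditioning on $\omega$ and using (B.1) gives

$$E|\Phi(\hat f(x))-\Phi(f^*(x)+b)|\le\hat\rho/\kappa\qquad\text{for all }\Phi\in\Gamma.\tag{B.3}$$

Put $p=\Phi^*(f^*(x))$ and $q=\Phi^*(\hat f(x)-b)$. Then $E|p-q|\le\hat\rho/\kappa$.

Let $p^\circ$ be the $L^2$ projection of $p$ onto $\mathcal C=\{\Phi(\hat f(x)):\Phi\in\Gamma\}$. This set is convex, and it is closed by Helly's theorem. Write

$$\chi(v)=\max\{-1,\min\{v,1\}\}.$$

For $t>0$, the expression $p^\circ-t\chi((p^\circ-q)/t)$ is nondecreasing in $p^\circ$ and in $q$, and lies between them. It thus belongs to $\mathcal C$. The projection inequality gives $E[(p-p^\circ)\chi((p^\circ-q)/t)]\ge0$. Letting $t\downarrow0$ yields $E|p^\circ-q|\le E|p-q|$. Hence $E|p^\circ-p|\le2\hat\rho/\kappa$.

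For $\Phi\in\Gamma$, both $\Phi$ and $\Phi^2$ are averages of indicators of half-lines. The expected uniform deviation of the average squared residual from its population value is therefore at most $Cn^{-1/2}$. By convexity of $\mathcal C$,

$$E\|\hat\Phi\circ\hat f-p^\circ\|^2\le Cn^{-1/2}\le C\varepsilon^2.$$

This proves the bound on $\pi$. Finally, G.2 and (B.3) give

$$\kappa\int_{t_0-2}^{t_0+2}|\hat\Phi(t+b)-\Phi^*(t)|\,dt\le\hat\rho/\kappa+\pi(\hat f,\hat\Phi).$$

Q.E.D.

**PROOF OF THEOREMS 4(i) AND 5(i):** Apply Theorem 3 to the set in Theorem 1 or, when $G$ is known, to a maximal separated set in Theorem 2. Then rescale $\varepsilon$.

For the statement about additional draws, start with the set in Theorem 1. Estimate every squared distance $\rho^2$ within it by an average over disjoint pairs of the additional draws. By Hoeffding's inequality, $e^{CD}$ draws make all these errors at most $\varepsilon^2$, with probability at least $1-\varepsilon$.

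Select a maximal subset whose estimated distances exceed $2\varepsilon$. On that event, the subset is $\varepsilon$-separated under $\rho$ and contains a point within $4\varepsilon$ of $f^*$. Theorems 2 and 3 apply to it. On the complementary event, the loss is at most two. Q.E.D.

## APPENDIX C

This appendix proves the lower bounds. In every construction, $s$ is uniform on $[-3,3]$ and independent of the shocks, and $\Phi^*(t)=(t+5)/10$ on $[-5,5]$. We arrange that $\|X\|_\infty\le1$ and $|f^*(X)|\le1$. Assumptions Γ.1 and G.2 then hold with $t_0=0$. Unused coordinates of $X$ are zero.

Every index will be a minimum of functions $w\cdot x+b$, with $w$ a probability vector. The corresponding $h$ is a minimum of Cobb–Douglas functions with constant returns, so the index belongs to $W_c$.

We retain the clipping function $\chi$, applied to vectors coordinate by coordinate. If $Z$ is standard Gaussian or a normalized sum of independent uniform signs, then

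$$E|\chi(Z)|\ge\tfrac23E(Z^2-Z^4/6)\ge\tfrac13.$$

Place a prior on the model. In addition to the sample, draw a test point $x^0$ and a reference point $x'$. Put $u^0=f^*(x^0)$. Let $\mathcal I$ consist of the sample, $x^0$, $x'$, and $f^*(x')$.

**LEMMA C.1:** *Let $\iota$ be a measure-preserving involution of the underlying probability space. Suppose that $\mathcal I$ is unchanged by $\iota$ on an $\iota$-invariant event $\mathcal A$. Then, for any estimator, the prior expectations of $\rho$ and of $\pi$ are each at least*

$$\tfrac1{20}E\big[1_{\mathcal A}\min\{1,|u^0-u^0\circ\iota|\}\big].$$

PROOF: For any function $\tilde u$ of $\mathcal I$, the triangle inequality on $\mathcal A$ gives

$$2E\min\{1,|\tilde u-u^0|\}\ge E\big[1_{\mathcal A}\min\{1,|u^0-u^0\circ\iota|\}\big].$$

For $\rho$, take $\tilde u=\hat f(x^0)-\hat f(x')+f^*(x')$. For $\pi$, take $\tilde u=10\hat\Phi(\hat f(x^0))-5$. Q.E.D.

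Our involutions leave all scale factors $s$ and thresholds $\eta$ unchanged.

**PROOF OF THEOREM 4(ii):** We obtain the two terms separately. Taking $\varepsilon_0$ small ensures that $K$ is large.

*The term $K/m$.* We may assume that $K/m\ge\log^2K$, since otherwise the second term dominates. Put $n=\lfloor(K-1)/2\rfloor$ and $Q=\lfloor e^{n/(256m)}\rfloor$. The prior draws independent uniform vectors $c_{ij}\in\{-1,1\}^n$, for $i\le m$ and $j\le Q$.

Shock $i$ consists of a sign $\xi_i$, an address $j_i\in\{1,\dots,Q\}$, and a vector $v_i\in\{-1,1\}^n$, all independent and uniform. For $\mathbf j=(j_1,\dots,j_m)$, define

$$\tau=\chi\Big(m^{-1/2}\sum_i\xi_i\Big),\qquad U_{\mathbf j}=\chi\Big(m^{-1/2}\sum_ic_{ij_i}\Big),\qquad V=\chi\Big(m^{-1/2}\sum_iv_i\Big).$$

Let $Y=\tau_+U_{\mathbf j}+\tau_-V$, where $\tau_\pm$ are the positive and negative parts of $\tau$, and let $X=(Y,-Y,-|\tau|/8)$. One shock changes each coordinate by at most $4/\sqrt m$, so G.1 holds.

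Choose the index so that

$$f^*(X)=\min\Big\{-\frac{|\tau|}8,\ \min_{\mathbf k}\Big(-\frac1n\,\mathrm{sgn}(U_{\mathbf k})\cdot Y\Big)\Big\},$$

where $\mathbf k$ ranges over all address vectors and $\mathrm{sgn}(0)=1$. Each expression in the minimum is an average of coordinates of $X$, which defines $f^*$ on $R^K$.

Call a draw *regular* if

$$\frac1n\sum_l|U_{\mathbf j,l}|\ge\frac14\qquad\text{and}\qquad\max_{\mathbf k}\frac1n\,\mathrm{sgn}(U_{\mathbf k})\cdot V\le\frac18.$$

By Hoeffding's inequality, a draw is irregular with probability at most $e^{-n/72}+Q^me^{-n/128}\le2e^{-n/256}$. For a regular draw,

$$f^*(X)=-\frac{\tau_+}n\sum_l|U_{\mathbf j,l}|-\frac{\tau_-}8.\tag{C.1}$$

Let $\mathcal A_0$ be the event that all $N+2$ draws are regular and that, for each $i$, the test point's $i$th address differs from the $i$th address of every other draw. If $N+2\le Q/(36m)$, then $\Pr(\mathcal A_0)\ge11/12$.

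Let $\iota$ reverse all the test point's signs $\xi_i$ and exchange its vectors $v_i$ with its code vectors $c_{ij_i}$. This preserves the joint law and $x^0$. On $\mathcal A=\mathcal A_0\cap\iota\mathcal A_0$, it also preserves the other regressor vectors and, by (C.1), their indices. On that event it changes $u^0$ by at least $|\tau|/8$.

Since $E[1_{\mathcal A}|\tau|]\ge1/3-1/6$, Lemma C.1 bounds each risk below by $1/960$. Therefore $N_U+2>Q/(36m)$, which gives $\log N_U\ge cK/m$.

*The term $\varepsilon^{-2}\log^2K$.* Put

$$a=1500\varepsilon\le1,\qquad n=\lfloor(\log K/a)^2\rfloor,\qquad Q=\lfloor e^{n/16}\rfloor,\qquad I=\lfloor\sqrt K\rfloor.$$

Random selection and Hoeffding's inequality give words $c_1,\dots,c_Q\in\{0,1\}^n$ with pairwise Hamming distances at least $n/4$. The prior draws independent uniform signs $\theta_{ij}$, for $i\le I$ and $j\le Q$.

Let $z_0$ and the $z_{ij}$ be independent standard Gaussian variables, and put $\tau=\chi(z_0)$. In group $i$, let $j_i$ maximize $z_{ij}$. Let $g_i$ be the smaller of $a$ and the gap between the two largest values. The coordinates of $X$ are

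$$U_{ilb}=\min\Big\{a,\ \max_jz_{ij}-\max_{j:\,c_j(l)=b}z_{ij}\Big\},\qquad V_{i,\lambda}=-\frac{g_i}{16}\,(3+\lambda\theta_{ij_i}\tau),$$

for $l\le n$, $b\in\{0,1\}$, and $\lambda\in\{-1,1\}$. An empty maximum is $-\infty$. There are $I(2n+2)\le K$ coordinates, because $a\ge K^{-1/6}$.

The functions $g_i$ and $g_i\theta_{ij_i}$ are continuous and piecewise linear, with gradients of norm at most $\sqrt2$. Every coordinate is thus 2-Lipschitz, and G.1 holds for every $m$ by Example 4.

Take

$$f^*(X)=\min_{i,j}\ \frac12\Big(\frac1n\sum_lU_{i,l,c_j(l)}+V_{i,\theta_{ij}}\Big).$$

The average over $l$ is zero for $j=j_i$ and at least $g_i/4$ otherwise. Since $-g_i/4\le V_{i,\lambda}\le0$,

$$f^*(X)=-\frac{3+\tau}{32}\,\max_ig_i.\tag{C.2}$$

Shifting the largest Gaussian coordinate by $a$, and then using Jensen's inequality, gives

$$\Pr(g_i=a)=E\exp\Big(-a\max_jz_{ij}-\frac{a^2}2\Big)\ge\exp\Big(-a\sqrt{2\log Q}-\frac12\Big)\ge e^{-1/2}K^{-1/\sqrt8}.$$

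Since $1/\sqrt8<1/2$, we have $\max_ig_i=a$ with probability at least $0.9$.

Let $\mathcal A$ be the event that this holds at the test point and that, in every group, its address $j_i$ differs from those of all other draws. If $N+1\le Q/(10I)$, then $\Pr(\mathcal A)\ge0.8$. This event is independent of the test point's $\tau$.

Let $\iota$ reverse the test point's $z_0$ and the signs $\theta_{ij_i}$ at its addresses. On $\mathcal A$, it preserves all regressor vectors and, by (C.2), all indices other than $u^0$. It changes $u^0$ by $a|\tau|/16$. Lemma C.1 bounds each risk below by $a/1200>\varepsilon$. Therefore $N_U+1>Q/(10I)$, which gives $\log N_U\ge c\varepsilon^{-2}\log^2K$. Q.E.D.

**PROOF OF THEOREM 5(ii):** We first construct many separated Lipschitz functions. The use of smoothed random polynomials for this purpose follows Bizeul and Klartag (2025).

Let $d=\lfloor c_0\varepsilon^{-2}\rfloor$, $n=\lfloor(\log K)^{1/3}\rfloor$, and $a=1/(30\sqrt d)$, with $c_0$ small. For small $\varepsilon_0$, we have $d\ge1$ and $n\ge3$. Let $z=(z^1,\dots,z^d)$ be standard Gaussian in $(R^n)^d$, and let $z'$ be an independent copy. For a standard Gaussian tensor $\xi\in R^{n^d}$, define

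$$P_\xi(z)=\Big\langle\xi,\ \frac{z^1}{|z^1|}\otimes\cdots\otimes\frac{z^d}{|z^d|}\Big\rangle,\qquad\psi_\xi(z)=E_{z'}\,\chi\big(P_\xi(z\cos a+z'\sin a)\big).$$

The function $\psi_\xi$ has mean zero and is bounded by one. Gaussian integration by parts bounds its Lipschitz constant by $\cot a\le1/a$.

Integrating along the rotation gives $\|\psi_\xi-\chi(P_\xi)\|\le a\|\nabla P_\xi\|$. Also $E_\xi\|\nabla P_\xi\|^2=d(n-1)/(n-2)\le2d$. For almost every fixed $z$, $P_\xi(z)$ is standard Gaussian, so $E_\xi|\chi(P_\xi(z))|>0.6$. For independent $\xi,\xi'$, it follows that

$$E\|\psi_\xi-\psi_{\xi'}\|_1\ge0.6-2a\sqrt{2d}\ge1/2.$$

Since $\|P_\xi\|=n^{-d/2}|\xi|$, this $L^1$ distance is a $\sqrt2\,n^{-d/2}$-Lipschitz function of $(\xi,\xi')$. It is therefore below $1/4$ with probability at most $e^{-n^d/64}$. Hence there are $Q=\lfloor e^{n^d/128}\rfloor$ such functions with pairwise $L^1$ distances at least $1/4$.

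Let $\{z_k\}$ be an $a/200$-net of the ball of radius $20\sqrt{nd}$. Since $nd\le(\log K)^{5/6}$, it can be chosen with at most $(Cnd)^{nd}\le K$ points. Define

$$X_k=\min\{|z-z_k|,2a\},\qquad f_\xi(x)=\min_k\{x_k+a\psi_\xi(z_k)\}.$$

This design satisfies G.1 for every $m$ and does not depend on $\xi$.

The difference $f_\xi(X)-a\psi_\xi(z)$ lies in $[0,4a]$, and it is at most $a/100$ inside the ball. The complement of the ball has probability at most $1/400$, so the difference has expectation at most $a/50$. For two selected indices, $\Delta=f_\xi-f_{\xi'}$ therefore satisfies

$$|\Delta|\le4a,\qquad E|\Delta|\ge a/4-a/25,\qquad|E\Delta|\le a/25.$$

The $Q$ models are thus separated by at least $a/50$, both under $\rho$ and in the $L^1$ distance between choice probabilities.

The Kullback–Leibler divergence between any two of them is at most one per observation. If $N+\log2\le\frac12\log Q$, Fano's inequality bounds each risk below by $a/200$. This exceeds $\varepsilon$ when $c_0$ is small. Hence $N_G\ge\frac12\log Q-\log 2\ge(\log K)^{c/\varepsilon^2}$. Q.E.D.

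**PROOF OF THEOREM 5(iii):** Let the shocks $j_1,\dots,j_m$ be uniform on $\{1,\dots,Q\}$, where $Q=\lceil e^{2\sqrt K}\rceil$. For vectors $c_{ij}\in\{0,1\}^K$, put

$$X_l(\mathbf j)=\min\Big\{1,\ m^{-1/2}\sum_ic_{ij_i}(l)\Big\},\qquad Z_{\mathbf j}=\{l:X_l(\mathbf j)=0\}.$$

Assumption G.1 holds by Example 3. If $\mathbf j$ and $\mathbf k$ differ in $b\ge1$ positions, write $q=\min\{1,b/\sqrt m\}$. We claim that the vectors can be fixed so that, for all such pairs,

$$\sum_{l\in Z_{\mathbf j}}\big(X_l(\mathbf k)-q/8\big)>0.\tag{C.3}$$

Choose their entries independently and uniformly. The variables $1[l\in Z_{\mathbf j}](X_l(\mathbf k)-q/8)$ are independent across $l$ and bounded in absolute value by $q$. Their means are at least $2^{-m}q/8$, since a binomial $(b,1/2)$ variable is at least $b/2$ with probability at least $1/2$. Thus (C.3) fails for some pair with probability at most $Q^{2m}\exp(-K4^{-m}/128)$. This is less than one when $m\le\frac14\log K$ and $K$ is large, which proves the claim.

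The prior draws independent uniform signs $\theta_{ij}$. Define

$$\psi(\mathbf j)=\frac1{16}\chi\Big(m^{-1/2}\sum_i\theta_{ij_i}\Big),\qquad f^*(x)=\min_{\mathbf j}\Big\{\frac1{|Z_{\mathbf j}|}\sum_{l\in Z_{\mathbf j}}x_l+\psi(\mathbf j)\Big\}.$$

Since $|\psi(\mathbf j)-\psi(\mathbf k)|\le q/8$, (C.3) gives $f^*(X(\mathbf k))=\psi(\mathbf k)$. The design does not depend on the signs.

For $N\le e^{\sqrt K}$, with probability at least $0.9$ the test point's $i$th address differs from the $i$th address of every other draw, for all $i$. This event is independent of the signs. On it, reversing the signs at the test point's addresses preserves $\mathcal I$ and changes $u^0$ by $2|\psi|$. Since $E|\psi|\ge1/48$, Lemma C.1 bounds each risk below by a positive absolute constant. Q.E.D.
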